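# Sharp Thresholds for Spurious Solutions of Non-Convex Regularization under Simplex Constraints with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer that favours sparse points of the simplex cannot be convex, so it is minimized by local methods. We ask how many measurements it takes to rule out spurious solutions, and whether the choice of regularizer can lower this number. We consider $n$ Gaussian measurements of a probability vector $\beta^*\in\mathbb R^p$ with at most $p/2$ non-zero entries, where $n\to\infty$ and $p/n\to\infty$.

If $n$ is below $2\log(p/n)/\|\beta^*\|_2^2$ by a fixed factor, every regularizer satisfying a regularity condition has exponentially many local minimizers that fit the data exactly and are nearly orthogonal to $\beta^*$. At least one such minimizer exists for the entropy and $\ell_q$ regularizers, and for log-sum, MCP, SCAD and capped $\ell_1$ with shape parameter $\gtrsim1/n$. The negative squared $\ell_2$-norm meets this barrier when the non-zero entries of $\beta^*$ lie within a factor two of each other, or are normalized uniform random variables. Just above the threshold, $\beta^*$ is its only stationary point on noiseless data, and a bounded number of linear programs finds it from any feasible start.

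For $m\times m$ density matrices $B^*$ of rank $r=o(m)$, every finite, concave, unitarily invariant regularizer has a spurious stationary point below $4m/\|B^*\|_2^2$ measurements. The negative squared Frobenius norm meets this barrier for pure states and for asymptotically flat spectra.

## 1 Introduction

Let $\Delta^p=\{\beta\in\mathbb R_+^p:\mathbf 1^\top\beta=1\}$. We study recovery of $\beta^*\in\Delta^p$, with support $S$ of size $s$, from

$$Y=X\beta^*+\varepsilon .$$

Here $X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1)$ entries, and $\varepsilon\sim N(0,\sigma^2I_n)$, $\sigma\ge0$, is independent of $X$. Given a regularizer $\Omega$, one solves one of the problems

$$\min_{\beta\in\mathcal F}\ \Omega(\beta),\qquad \mathcal F=\{\beta\in\Delta^p:X\beta=Y\},\tag{1}$$

$$\min_{\beta\in\Delta^p}\ R_n(\beta)+\lambda\Omega(\beta),\qquad R_n(\beta)=\|Y-X\beta\|_2^2/n.\tag{2}$$

Li, Rangapuram and Slawski (2016), cited below as LRS, observed that a sparsity-promoting $\Omega$ on $\Delta^p$ is never convex. They proposed $1/\|\beta\|_2^2$ as a proxy for sparsity and $\Omega(\beta)=-\|\beta\|_2^2$ as the regularizer, minimized by successive linearization. In their simulations this needs fewer measurements than picking a point of $\mathcal F$, both for vectors and for density matrices. Their theory does not account for this gain, and three questions remain.

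- How many measurements make a local solution trustworthy?
- Does the regularizer allow a weaker assumption than restricted strong convexity?
- Would another regularizer do better?

We show that the proxy of LRS determines the answer. The critical sample size is

$$n_*=\frac{2\log(p/n)}{\|\beta^*\|_2^2}.$$

Below $n_*$, a large class of regularizers has local minimizers that are nearly orthogonal to $\beta^*$. Above $n_*$, the negative $\ell_2$-norm has no spurious stationary point for a class of targets that includes those of the compressed sensing experiment of LRS. For these targets the threshold is $\frac32s\log(p/s)$, whereas the constraint alone needs $2s\log(p/s)$.

**Related work.** The convex thresholds are well understood. For sparse vectors the threshold is $2s\log(p/s)$ to leading order (Donoho and Tanner, 2009). For matrices of small rank it is three times the number of parameters (Oymak and Hassibi, 2010; Chandrasekaran et al., 2012; Amelunxen et al., 2014). Celentano and Montanari (2022) prove a barrier for convex penalties.

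For concave penalties, Zhang and Zhang (2012) and Loh and Wainwright (2015) control local solutions under restricted eigenvalue conditions, without sharp constants in the sample size. McRae and Zhang (2026) treat factored matrix problems under restricted isometry. Khajehnejad et al. (2010) show that a reweighting step after $\ell_1$-minimization improves the convex threshold for some amplitude distributions.

On the negative side, Zhang, Wainwright and Jordan (2017) exhibit bad local optima of separable penalties for a specially built design. Gamarnik and Zadik (2022) obtain bad local optima of a discrete search for Gaussian designs when $n$ is a small multiple of $s\log p$. We know of no earlier barrier for a general class of non-convex regularizers that has a sharp constant.

Several of our tools are borrowed. The upper bounds use the inequalities of Gordon (1988). Dhifallah, Thrampoulidis and Lu (2018) used Gaussian comparison in a similar way for the fixed points of norm maximization in phase retrieval. The vector lower bound combines a second moment computation of the kind used for sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014) with the concentration argument of Frieze (1990). The matrix lower bound counts second-order directions, in the spirit of Boumal, Voroninski and Bandeira (2016).

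**Outline and contributions.** Section 2 records what the constraint achieves by itself. Section 3 proves the barrier, which is the main result. Section 4 shows that the negative $\ell_2$-norm meets it for two classes of targets. Section 5 treats density matrices, where the barrier concerns stationary points rather than local minimizers. Proofs are in the appendix.

**Notation.** We write $L=\log(p/n)$. In the vector case all limits are along sequences with $n\to\infty$ and $L\to\infty$. If $n\asymp sL$, then $L=(1+o(1))\log(p/s)$. The abbreviation w.h.p. means with probability tending to one, and $\xi\in(0,1)$ is a fixed number. The columns of $X$ are $x_1,\dots,x_p$. For a set $T$, the *flat vector* $f_T$ equals $1/|T|$ on $T$ and zero elsewhere. For matrices, $\|\cdot\|_2$ is the Frobenius norm.

Let $\Omega$ be finite and concave on $\mathbb R^p$. A feasible point is *stationary* for (1) or (2) if it solves that problem with $\Omega$ replaced by $\langle g,\cdot\rangle$, for some supergradient $g$ of $\Omega$ at the point. These are the points at which successive linearization can stop.

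## 2 Basic analysis of the feasible set

The following standard consequence of Gordon's inequality explains the role of $n_*$.

**Proposition 1.** *Let $\sigma=0$ and $\beta^*\in\Delta^p$. W.h.p., every $\beta\in\mathcal F$ satisfies $\|\beta-\beta^*\|_2^2\le(2+\xi)L/n$.*

Once $n$ exceeds $n_*$ by a fixed factor, the correlation of every feasible point with $\beta^*$ is therefore bounded away from zero. Below $n_*$, one might hope that a good regularizer steers local methods away from the uninformative part of $\mathcal F$. The next section shows that this part contains local minimizers.

## 3 A barrier for non-convex regularizers

### 3.1 Spurious local minimizers

Throughout this section, $k=\lfloor n/100\rfloor$.

**Condition 1.** *A continuous $\Omega:\Delta^p\to\mathbb R$ is regular with constants $\gamma>0$ and $K\ge1$ if, for all $T$ of size $k$ and all $\beta\in\Delta^p$,*

$$\gamma\big(t-Kk\|\beta-f_T\|_2^2\big)\le\Omega(\beta)-\Omega(f_T)\le K\gamma t,\qquad t=\|\beta_{T^c}\|_1 .$$

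In words, moving mass away from the support of a flat vector has a first-order cost, and other changes gain at most a second-order amount. For $\Omega=-\|\cdot\|_2^2$ we have $\Omega(\beta)-\Omega(f_T)=2t/k-\|\beta-f_T\|_2^2$, so the condition holds with $\gamma=2/k$ and $K=1$.

**Theorem 1.** *Suppose that $s\le p/2$ and*

$$n\big(\|\beta^*\|_2^2+\sigma^2\big)\le(2-\xi)L.\tag{3}$$

*There are $c=c(\xi)>0$ and an absolute constant $c_0>0$ such that w.h.p. the following holds simultaneously for all regular $\Omega$ with $K\le(p/n)^c$.*

*Problem (1) has at least $(p/n)^{cn}$ distinct local minimizers $\beta$, each satisfying*

$$\|\beta_S\|_1\le(p/n)^{-c},\qquad \langle\beta,\beta^*\rangle\le(p/n)^{-c}\|\beta\|_2\|\beta^*\|_2.\tag{4}$$

*The same holds for problem (2), for every $0<\lambda\le c_0/(K\gamma k)$.*

By (4), these minimizers have error at least $(1-o(1))\|\beta^*\|_2$, which is the error of the zero vector. The event in the theorem does not depend on $\Omega$ or $\lambda$, so both may be chosen using the data. For $\sigma=0$, Proposition 1 shows that the constant 2 in (3) cannot be raised for any target or regularizer.

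The proof finds many flat vectors, supported outside $S$, that fit the data almost exactly and near which the loss has restricted curvature. Each of them traps every regular $\Omega$.

### 3.2 Standard regularizers

Most regularizers in use have the form $\Omega(\beta)=\sum_j\varphi(\beta_j)$ with $\varphi$ concave. Up to scaling, and with a shape parameter $\theta>0$, the common choices are:

- log-sum: $\varphi(x)=\log(\theta+x)$;
- MCP: $\varphi'(x)=(1-x/\theta)_+$;
- SCAD and capped $\ell_1$: $\varphi'=1$ below $\theta$ and $\varphi'=0$ above $\theta'$, where we allow $\theta\le\theta'\le25\theta$;
- entropy and $\ell_q$: $\varphi(x)=-x\log x$ and $\varphi(x)=x^q$, $0<q<1$.

**Proposition 2.**

*(a) Let $\varphi$ be continuous and concave on $[0,1]$ and differentiable at $1/k$. Put $\gamma=k\{\varphi(1/k)-\varphi(0)\}-\varphi'(1/k)$. If $\gamma>0$ and*

$$|\varphi'(x)-\varphi'(1/k)|\le K\gamma|kx-1|\quad\text{for almost all }x\in[0,1],$$

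*then $\Omega$ is regular with constants $\gamma$ and $K+1$.*

*(b) Under the assumptions of Theorem 1, w.h.p. problem (1) has a local minimizer satisfying (4) for each regularizer in the list, provided $\theta\gtrsim1/n$ where a shape parameter is present.*

### 3.3 Dropping the regularity condition

Condition 1 excludes some non-smooth choices, such as $-\|\cdot\|_\infty$. For very sparse flat targets, a separate argument covers these as well.

**Proposition 3.** *Let $\sigma=0$, $\beta^*=f_S$, $\log s=o(L)$ and $n\le(2-\xi)sL$. Let $\Omega$ be finite, concave and permutation invariant on $\mathbb R^p$, and not dependent on the data. W.h.p., problem (1) has a stationary point supported outside $S$.*

## 4 Optimality of the negative $\ell_2$-norm

We now take $\Omega=-\|\cdot\|_2^2$. For problem (1), the algorithm of LRS is

$$\beta^{i+1}\in\operatorname*{argmax}_{\beta\in\mathcal F}\ \langle\beta^i,\beta\rangle .\tag{5}$$

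### 4.1 A weaker form of restricted strong convexity

**Condition 2.** *There is $\kappa\in(0,1]$ such that every $\beta\in\Delta^p$ satisfies at least one of*

$$\frac1n\|X(\beta-\beta^*)\|_2^2\ge\kappa\|\beta-\beta^*\|_2^2,\qquad \langle\beta,\beta^*-\beta\rangle\ge\kappa\|\beta^*\|_2\|\beta-\beta^*\|_2 .$$

The $\Delta$-RSC condition of LRS implies the first inequality for every $\beta$. Condition 2 asks for it only where the regularizer does not already point toward $\beta^*$.

**Proposition 4.** *Suppose that Condition 2 holds.*

*(a) If $\varepsilon=0$, then $\beta^*$ is the only stationary point of (1). From any $\beta^0\in\mathcal F$, iteration (5) reaches $\beta^*$ in at most $1+1/(2\kappa^2)$ steps.*

*(b) Let $\hat\sigma=\|\varepsilon\|_2/\sqrt n$ and $0<\lambda\le\kappa/2$. Every stationary point $\beta$ of (2) satisfies*

$$\|\beta-\beta^*\|_2\le\frac1\kappa\max\Big\{2\hat\sigma+2\lambda\|\beta^*\|_2,\ \frac{\hat\sigma^2}{4\lambda\|\beta^*\|_2}\Big\}.$$

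### 4.2 The threshold

Define

$$\bar s=\sup\left\{\frac{(\mathbf 1^\top u)^2}{\max\{\|u\|_2^2,\langle\beta_S^*,u\rangle\}}:\ u\in\mathbb R^S,\ u\le\beta^*_S,\ \mathbf 1^\top u>0\right\}.$$

Cauchy–Schwarz gives $\bar s\le s$. Taking $u=\beta_S^*$ gives $\bar s\ge1/\|\beta^*\|_2^2$. Taking a small multiple of $\mathbf 1-\beta_S^*/\|\beta^*\|_2^2$ gives $\bar s\ge s-1/\|\beta^*\|_2^2$. In particular, $\bar s\ge s/2$.

**Theorem 2.** *If $n\ge(2+\xi)\bar sL$, then Condition 2 holds w.h.p. with a constant $\kappa=\kappa(\xi)$.*

**Proposition 5.**

*(a) If $\max_{j\in S}\beta_j^*-\min_{j\in S}\beta_j^*\le\|\beta^*\|_2^2$, then $\bar s=1/\|\beta^*\|_2^2$. The assumption holds if the non-zero entries lie within a factor two of each other.*

*(b) If $\beta_S^*$ is obtained by normalizing $s\to\infty$ i.i.d. uniform variables on $[0,1]$, then $\bar s/s$ and $1/(s\|\beta^*\|_2^2)$ both tend to $3/4$ in probability.*

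Together these results give an all-or-nothing transition.

**Corollary 1.** *Let $\sigma=0$ and $s\le p/2$, and let $\beta^*$ be as in Proposition 5(a) or (b), independent of $X$.*

- *If $n\le(1-\xi)n_*$, then w.h.p. every regular $\Omega$ with $K=(p/n)^{o(1)}$ has exponentially many local minimizers in (1) that are nearly orthogonal to $\beta^*$.*
- *If $n\ge(1+\xi)n_*$, then w.h.p. $\beta^*$ is the only stationary point of (1) for $\Omega=-\|\cdot\|_2^2$. Iteration (5) finds it from every feasible start in a number of steps bounded in terms of $\xi$.*

For flat targets, $n_*=2sL$ is the convex threshold, so no regular $\Omega$ is free of spurious local minimizers below it. For uniform amplitudes, $n_*=\frac32sL$. The negative $\ell_2$-norm then saves a quarter of the measurements, and no regular $\Omega$ can save more while remaining free of spurious local minimizers.

## 5 Extension to the matrix case

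Let $\mathbb H^m$ be the space of Hermitian $m\times m$ matrices and $\boldsymbol\Delta^m=\{B\in\mathbb H^m:B\succeq0,\ \operatorname{tr}B=1\}$. We observe $Y=\mathcal X(B^*)+\varepsilon$, where $B^*\in\boldsymbol\Delta^m$ has rank $r$ and $\mathcal X(B)=(\langle X_i,B\rangle)_{i=1}^n$. The $X_i$ are independent standard Gaussian vectors of the real inner product space $\mathbb H^m$.

Problems (1) and (2), stationarity, iteration (5) and Condition 2 carry over directly. So does Proposition 4, whose proof uses only the inner product. In this section $m,n\to\infty$ and $r=o(m)$.

**The barrier.** In the matrix case, flat points fit the data exactly, and no regularity condition is needed.

**Theorem 3.** *Suppose that $n(\|B^*\|_2^2+\sigma^2)\le(4-\xi)m$. Let $k$ be an integer with $k/\sqrt n\to\infty$ and $k=o(m)$. W.h.p. there is an orthogonal projection $\Pi$ of rank $k$ such that*

$$\mathcal X(\Pi/k)=Y\qquad\text{and}\qquad\Pi B^*=0 .$$

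*The point $\Pi/k$ is stationary for (1), and for (2) with every $\lambda>0$, for every finite, concave, unitarily invariant $\Omega$ on $\mathbb H^m$.*

Such $k$ exist because $\|B^*\|_2^2\ge1/r$ forces $n\le4rm=o(m^2)$.

**Regularization with the negative $\ell_2$-norm.** We call $B^*$ *asymptotically flat* if $r\|B^*\|_2^2\to1$. Pure states have this property. It also holds, in probability, for the normalized Wishart matrices used as targets by LRS.

**Theorem 4.** *Let $B^*$ be asymptotically flat.*

*(a) If $n\ge(4+\xi)rm$, then Condition 2 holds w.h.p. with $\kappa=\kappa(\xi)$, and the conclusions of Proposition 4 follow.*

*(b) If $\sigma=0$ and $n\ge(2+\xi)rm$, then w.h.p. $B^*$ is the unique maximizer of $\|B\|_2$ over the feasible set.*

Write $d=2rm$, the number of real parameters to leading order. For asymptotically flat targets, the global maximizer is correct from $(1+o(1))d$ noiseless measurements. Its spurious stationary points disappear at $(2+o(1))d$. No regularizer covered by Theorem 3 is free of them earlier.

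## 6 Conclusion

For Gaussian measurements with $p/n\to\infty$, the quantity $1/\|\beta^*\|_2^2$ determines when uninformative local minimizers disappear, for every regular $\Omega$. For the targets of Corollary 1, the negative $\ell_2$-norm loses all its spurious stationary points at the same sample size. The matrix case has a parallel threshold for stationary points.

Our lower bounds concern the shape of the objective. They do not exclude algorithms with a good initialization, and message passing is observed to succeed close to $d$ measurements (Romanov and Gavish, 2018). We do not claim that the points of Theorem 3 are local minimizers. For general vectors we have only placed the threshold of the negative $\ell_2$-norm between $n_*$ and $2\bar sL$. Pauli measurements and the regime $n\asymp p$ are not covered.

## Appendix A: Gaussian tools and proof of Proposition 1

Let $\Gamma$ be a standard Gaussian matrix with $n$ rows, $g$ a standard Gaussian vector, and $w(A)=\mathbf E\sup_{a\in A}\langle g,a\rangle$. We use three known facts (Gordon, 1988; Ledoux and Talagrand, 1991).

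**(G1)** If $A$ is a subset of the unit sphere, then w.h.p. $\inf_{a\in A}\|\Gamma a\|_2\ge\sqrt n-w(A)-o(\sqrt n)$.

**(G2)** Let $A$ be a compact subset of the centred ball of radius $R$, and let $h(\nu)=\max_{a\in A}\langle\nu,\Gamma a\rangle$. Over unit vectors $\nu$,

$$\mathbf E\min_\nu h(\nu)\ge w(A)-R\sqrt n,\qquad \mathbf E\max_\nu h(\nu)\le w(A)+R\sqrt n .$$

Both extrema are $R$-Lipschitz functions of $\Gamma$.

**(G3)** If $W$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbf P(\pm(W-\mathbf EW)\ge u)\le e^{-u^2/2}$ for $u\ge0$. Consequently $\mathbf P(W\le0)\,\mathbf P(W\ge u)\le e^{-u^2/4}$.

Let $\phi$ be the standard normal density and $z=\sqrt{2L}$. Since $\mathbf E(|g_1|-z)_+^2\le4\phi(z)/z^3$ and $p\,\phi(z)\le n$,

$$\mathbf E\|(|g|-z)_+\|_2=o(\sqrt n).\tag{6}$$

**Lemma 1.** *For $J\subseteq\{1,\dots,p\}$ and $a>0$, the set of unit vectors $\delta$ with $\|\delta_{J^c}\|_1\le a$ has width at most $\sqrt{|J|}+a\sqrt{2L}+o(\sqrt n)$.*

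*Proof.* On this set, $\langle g,\delta\rangle\le\|g_J\|_2+za+\|(|g|-z)_+\|_2$. Apply (6). ∎

**Lemma 2.** *Let $s\le p/2$ and $A=\{u\in\Delta^p:u_S=0,\ \|u\|_\infty\le1/n\}$. W.h.p., $XA$ contains the centred ball of radius $(1-o(1))\sqrt{2L}$.*

*Proof.* Choose $n$ disjoint groups of size $\lfloor p/(2n)\rfloor$ in $S^c$, and put mass $1/n$ on the largest coordinate of $g$ in each. This shows $w(A)\ge(1-o(1))\sqrt{2L}$. Apply (G2) and (G3) with $R=n^{-1/2}$. The support function of the convex set $XA$ is then at least $(1-o(1))\sqrt{2L}$ on the unit sphere. ∎

*Proof of Proposition 1.* Put $D^2=(2+\xi)L/n$. Since $\mathcal F$ is convex and contains $\beta^*$, it suffices to exclude feasible points at distance exactly $D$ from $\beta^*$. For $\beta\in\Delta^p$ at that distance,

$$\langle g,\beta-\beta^*\rangle\le z-\langle g\wedge z,\beta^*\rangle+D\|(g-z)_+\|_2 .$$

The middle term has expectation $o(1)$. By (6), the directions $(\beta-\beta^*)/D$ have width at most $(\sqrt{2/(2+\xi)}+o(1))\sqrt n$. By (G1), w.h.p. none of them lies in the kernel of $X$. ∎

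## Appendix B: Proof of Theorem 1

By (3), w.h.p.

$$0<\|Y\|_2^2\le(2-\xi/2)L.\tag{7}$$

We condition on $(X_S,Y)$ and assume (7). The columns outside $S$ remain independent standard Gaussian vectors. For $j\notin S$, write $x_j=a_jY/\|Y\|_2+g_j$ with $g_j\perp Y$. Put

$$\eta=e^{-\xi L/4000},\qquad\zeta=31\eta^{1/4},\qquad J=\lfloor e^{\xi L/16}\rfloor,\qquad M=\lceil e^L/J\rceil .$$

For $T\subseteq S^c$ of size $k$, define

$$A_T=\Big\{\delta:\ \|\delta\|_2=1,\ \mathbf 1^\top\delta_T=0,\ \|\delta_{T^c}\|_1\le\tfrac1{10}\sqrt{n/L}\Big\},\qquad\rho_T=\min_{\delta\in A_T}\|X\delta\|_2 .$$

Call $T$ *good* if $\|Xf_T-Y\|_2\le\zeta$ and $\rho_T\ge\sqrt n/2$.

Fix $k$ disjoint blocks of size $M$ in $S^c$. A *transversal* is a set with one index from each block. Steps 1–3 show that w.h.p. some transversal is good. All estimates are for large $n$ and $L$, so that in particular $n/k\le102$.

**Step 1: second moment.** For a transversal $T$, let $V_T=k^{-1/2}\sum_{j\in T}g_j$. This is a standard Gaussian vector in dimension $n-1$. Define the event

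$$E_T=\big\{\,\big|a_j-\|Y\|_2\big|\le\eta\text{ for all }j\in T,\quad\|V_T\|_2\le\eta\sqrt n\,\big\}.$$

The condition on a single $a_j$ has probability $q\ge\eta\,\phi(\|Y\|_2)$. By (7),

$$Mq\ge M_0:=e^{\xi L/8}.$$

The condition on $V_T$ has probability $q_0\ge(\eta/2)^n$, because the ball contains the cube $[-\eta,\eta]^{n-1}$.

Let $T$ and $T'$ share $\ell\le k/2$ indices, and put $\varrho=\ell/k$. The conditional density of $V_{T'}$ given $V_T$ is at most $\{2\pi(1-\varrho^2)\}^{-(n-1)/2}$. On the ball, its unconditional density is at least $(2\pi)^{-(n-1)/2}e^{-\eta^2n/2}$. Hence

$$\frac{\mathbf P(E_T\cap E_{T'})}{\mathbf P(E_T)^2}\le q^{-\ell}e^{\eta^2n/2}(1-\varrho^2)^{-n/2}\le q^{-\ell}e^{\eta^2n/2}e^{51\ell}.$$

For $\ell>k/2$, the ratio is at most $q^{-\ell}/q_0$. At most $\binom k\ell M^{k-\ell}$ transversals share exactly $\ell$ indices with $T$. Thus $N=\sum_T\mathbf I(E_T)$ satisfies

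$$\frac{\mathbf EN^2}{(\mathbf EN)^2}\le e^{\eta^2n/2}\Big(1+\frac{e^{51}}{M_0}\Big)^k+2^kM_0^{-k/2}\Big(\frac2\eta\Big)^n\le e^{\eta^2n}+o(1).\tag{8}$$

The last inequality uses $1/M_0=o(\eta^2)$ and $M_0^{-k/2}\le e^{-\xi Ln/1632}$.

**Step 2: curvature.** Let $\bar g$ be the mean of the $g_j$ over $j\in T$, and define

$$X^\circ\delta=X_{T^c}\delta_{T^c}+\sum_{j\in T}\delta_j(g_j-\bar g).$$

Given $(X_S,Y)$, the map $X^\circ$ is independent of $E_T$, since $E_T$ depends only on $a_T$ and $\bar g$. For $\delta\in A_T$, the constraint $\mathbf 1^\top\delta_T=0$ gives

$$\|X\delta-X^\circ\delta\|_2=\Big|\sum_{j\in T}\delta_ja_j\Big|=\Big|\sum_{j\in T}\delta_j(a_j-\|Y\|_2)\Big|.\tag{9}$$

Let $H_T$ be the event that $\min_{\delta\in A_T}\|X^\circ\delta\|_2\ge0.6\sqrt n$. For a fixed $T$, before any conditioning, Lemma 1 and (G1) give $\rho_T\ge0.75\sqrt n$ w.h.p. Also $\|a_T\|_2\le0.11\sqrt n$ w.h.p. By (9), $H_T$ has probability $1-o(1)$.

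By symmetry, the conditional probability of $H_T$ given $(X_S,Y)$ does not depend on $T$. By Markov's inequality it is $1-o(1)$ outside a set of values $(X_S,Y)$ of vanishing probability. We discard that set.

Independence of $E_T$ and $H_T$, Cauchy–Schwarz and (8) now give

$$\mathbf P\Big(\bigcup_T(E_T\cap H_T)\Big)\ge(1-o(1))\frac{(\mathbf EN)^2}{\mathbf EN^2}\ge(1-o(1))e^{-\eta^2n}.\tag{10}$$

On $E_T\cap H_T$ we have $\sqrt k\|Xf_T-Y\|_2\le2\eta\sqrt n$. By (9), we also have $\rho_T\ge0.6\sqrt n-\eta\sqrt k\ge0.55\sqrt n$.

**Step 3: concentration.** The variable

$$W=\min_T\max\big\{\sqrt k\|Xf_T-Y\|_2-2\eta\sqrt n,\ \ 0.55\sqrt n-\rho_T\big\}$$

is a 1-Lipschitz function of the columns outside $S$. By (10), $\mathbf P(W\le0)\ge(1-o(1))e^{-\eta^2n}$.

If $\eta n\le1$, this probability is $1-o(1)$. If $\eta n>1$, then (G3) gives

$$\mathbf P(W\ge\eta^{1/4}\sqrt n)\le2\exp\{-n(\sqrt\eta/4-\eta^2)\}=o(1).$$

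In both cases, w.h.p. $W\le\eta^{1/4}\sqrt n$, and then some transversal is good.

**Step 4: many good sets.** Since $kJM\le p/2$, there are disjoint blocks $I_{i,b}\subseteq S^c$ of size $M$, for $i\le k$ and $b\le J$. Each word in $\{1,\dots,J\}^k$ selects $k$ of these blocks. A greedy choice gives at least $(\sqrt J/2)^k$ words with pairwise Hamming distance at least $k/2$.

By Steps 1–3 and Markov's inequality, w.h.p. at least half of these words have a good transversal. With $c=\xi/10^5$, we obtain at least $e^{cnL}$ good sets, any two of which satisfy

$$k\|f_T-f_{T'}\|_2^2\ge1.\tag{11}$$

We also assume the conclusion of Lemma 2. The rest of the proof is deterministic.

**Step 5: each good set traps $\Omega$.** Let $T$ be good and $f=f_T$. By (7) and Lemma 2, there is $u\in\Delta^p$ with $Xu=Xf+(Y-Xf)/\zeta$, because the right side has norm at most $\|Y\|_2+2$. Then $\beta^0=(1-\zeta)f+\zeta u$ lies in $\mathcal F$ and has mass at most $\zeta$ outside $T$. By Condition 1,

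$$\Omega(\beta^0)-\Omega(f)\le K\gamma\zeta.\tag{12}$$

Now let $\beta\in\Delta^p$, $t=\|\beta_{T^c}\|_1$ and $\delta=\beta-(1-t)f$. Then $\mathbf 1^\top\delta_T=0$ and $\|\delta_{T^c}\|_1=t$. Either $\|\delta\|_2\le10t\sqrt{L/n}$, or $\delta/\|\delta\|_2\in A_T$. In the second case, the identity $X\delta=(X\beta-Y)+tY+(1-t)(Y-Xf)$ gives

$$\tfrac12\sqrt n\,\|\delta\|_2\le\|X\delta\|_2\le\sqrt{nR_n(\beta)}+t\sqrt{2L}+\zeta .$$

Since $\beta-f=\delta-tf$, in both cases

$$k\|\beta-f\|_2^2\le C_0\{kR_n(\beta)+Lt^2+\zeta^2\}\tag{13}$$

for an absolute constant $C_0\ge1$.

Set $c_0=1/(2C_0)$, and let $0<\lambda\le c_0/(K\gamma k)$. Put $F=R_n+\lambda(\Omega-\Omega(f))$ and $U=\{\beta\in\Delta^p:t\le\sqrt\zeta\}$. Condition 1 and (13) give, for $\beta\in U$,

$$F(\beta)\ge\tfrac12R_n(\beta)+\lambda\gamma\,(t-2C_0KL\zeta).\tag{14}$$

Let $\beta$ minimize $F$ over the compact set $U$ for problem (2), or over $U\cap\mathcal F$ for problem (1). By (12), $F(\beta)\le\lambda\gamma K\zeta$. Then (14) implies

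$$t\le3C_0KL\zeta,\qquad kR_n(\beta)\le3L\zeta .$$

Since $K\le e^{cL}$, we have $KL\sqrt\zeta\to0$, so $t<\sqrt\zeta$. Hence $\beta$ is a local minimizer of the problem without the restriction to $U$.

By (13), $k\|\beta-f\|_2^2=O(L\zeta)$. With (11), this shows that different good sets give different minimizers. Finally, $T\cap S=\emptyset$ gives $\|\beta_S\|_1\le\sqrt\zeta$ and

$$\langle\beta,\beta^*\rangle=\langle\beta-f,\beta^*\rangle=O(\sqrt{L\zeta})\,\|\beta\|_2\|\beta^*\|_2 .$$

This proves (4). ∎

## Appendix C: Proof of Proposition 2

**(a)** Put $h=1/k$ and $\psi(x)=\varphi(x)-\varphi(0)-\varphi'(h)x$. Linear terms are constant on $\Delta^p$, so

$$\Omega(\beta)-\Omega(f_T)=\sum_{j\in T}\{\psi(\beta_j)-\psi(h)\}+\sum_{j\notin T}\psi(\beta_j).$$

The function $\psi$ is concave, with $\psi(0)=0$ and maximum $\psi(h)=\gamma h$. The assumption gives

$$\psi(x)\le K\gamma x,\qquad-\tfrac12K\gamma k(x-h)^2\le\psi(x)-\psi(h)\le0 .$$

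For $x\le h$, concavity gives $\psi(x)\ge\gamma x$. For $x>h$,

$$\psi(x)\ge-\tfrac12K\gamma kx^2\ge\gamma x-(K+1)\gamma kx^2 .$$

Summing over the coordinates proves Condition 1.

**(b)** For log-sum, $\gamma\ge h/\{2(\theta+h)^2\}$, and (a) applies with $K=2(1+h/\theta)$. For MCP, $\gamma=\frac12\min\{h/\theta,\theta/h\}$, and (a) applies with $K=2\max\{1,h^2/\theta^2\}$. For SCAD and capped $\ell_1$ with $\theta'\le h/2$, we have $\gamma\ge\theta/h$, and (a) applies with $K=2h/\theta$. These constants are bounded when $\theta\gtrsim1/n$, so Theorem 1 covers these cases.

If $\theta'>h/2$, then $\theta>2/n$. By (7) and Lemma 2, there is $u\in\mathcal F$ with $u_S=0$ and $\|u\|_\infty\le1/n$. The regularizer is constant on a neighbourhood of $u$ in $\Delta^p$, so $u$ is a local minimizer.

For entropy and $\ell_q$, take a vertex $\beta^0$ of the non-empty face $\{\beta\in\mathcal F:\beta_S=0\}$. The vectors $(x_j,1)$ indexed by its support are linearly independent. So a feasible $\beta$ with mass $t$ outside that support has $\|\beta-\beta^0\|_1\le Ct$, where $C$ may depend on $X$ and $\beta^0$. The function $\varphi$ is subadditive and locally Lipschitz on $(0,1]$. Hence, near $\beta^0$,

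$$\Omega(\beta)-\Omega(\beta^0)\ge\varphi(t)-C't .$$

The right side is positive for small $t>0$, because $\varphi'(0+)=\infty$. ∎

## Appendix D: Proof of Proposition 3

By (7) and Lemma 2, w.h.p. $\mathcal F_0=\{\beta\in\mathcal F:\beta_S=0\}$ is non-empty. Let $\beta$ minimize $\Omega$ over $\mathcal F_0$.

Average a supergradient at $\beta$ over the permutations that fix $\beta$. The result $g$ is a supergradient that is constant on the zero coordinates of $\beta$. Swapping a positive coordinate $i$ with a zero coordinate $j$ leaves $\Omega$ unchanged, so the supergradient inequality gives $g_i\le g_j$. Subtracting a constant from $g$ does not affect the linearized problem. We may therefore assume $g\le0$, with $g_j=0$ whenever $\beta_j=0$.

The point $\beta$ minimizes $\langle g,\cdot\rangle$ over $\mathcal F_0$, since otherwise $\Omega$ could be decreased. Linear programming duality gives $\nu\in\mathbb R^n$ and $b\in\mathbb R$ with

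$$\langle x_j,\nu\rangle\le b+g_j\quad(j\notin S),$$

with equality on the support of $\beta$. By Lemma 2, $b\ge(1-o(1))\sqrt{2L}\,\|\nu\|_2$.

All these objects can be chosen as measurable functions of $(Y,X_{S^c})$. Given $(Y,X_{S^c})$, each $x_j$ with $j\in S$ has law $N(Y,(1-1/s)I)$. Since $\log s=o(L)$, a union bound and (7) give w.h.p.

$$\max_{j\in S}\langle x_j,\nu\rangle\le\big(\|Y\|_2+o(\sqrt L)\big)\|\nu\|_2\le b .$$

Thus the dual inequalities also hold on $S$, and $\beta$ minimizes $\langle g,\cdot\rangle$ over $\mathcal F$. ∎

## Appendix E: Proof of Proposition 4

**(a)** Every feasible $\beta\ne\beta^*$ satisfies the second inequality of Condition 2. It is therefore not stationary, and $\|\beta\|_2<\|\beta^*\|_2$. Since $\beta^*$ is a competitor in (5),

$$\|\beta^{i+1}\|_2^2-\|\beta^i\|_2^2\ge2\langle\beta^i,\beta^{i+1}-\beta^i\rangle\ge2\kappa\|\beta^*\|_2\|\beta^i-\beta^*\|_2 .$$

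So at most $1/(2\kappa^2)$ iterates satisfy $\|\beta^i-\beta^*\|_2\ge\kappa\|\beta^*\|_2$. For any other iterate and any feasible $\beta\ne\beta^*$,

$$\langle\beta^i,\beta^*-\beta\rangle>\langle\beta^*,\beta^*-\beta\rangle-\kappa\|\beta^*\|_2\|\beta-\beta^*\|_2\ge0 .$$

The last step uses $\langle\beta^*,\beta^*-\beta\rangle\ge\langle\beta,\beta^*-\beta\rangle$. Hence $\beta^{i+1}=\beta^*$.

**(b)** Put $D=\|\beta-\beta^*\|_2$ and $e=\|X(\beta-\beta^*)\|_2/\sqrt n$. Stationarity in the direction $\beta^*-\beta$ gives

$$e^2-\hat\sigma e+\lambda\langle\beta,\beta^*-\beta\rangle\le0 .$$

Under the second inequality of Condition 2, this implies $\lambda\kappa\|\beta^*\|_2D\le\hat\sigma^2/4$. Under the first, $D\le e/\sqrt\kappa$, and

$$e^2\le\hat\sigma e+\lambda D^2+\lambda\|\beta^*\|_2D\le\hat\sigma e+\tfrac12e^2+\lambda\|\beta^*\|_2\,e/\sqrt\kappa .$$

This gives $D\le2(\hat\sigma+\lambda\|\beta^*\|_2)/\kappa$. ∎

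## Appendix F: Proof of Theorem 2

Suppose that $\beta\in\Delta^p$ violates the second inequality of Condition 2. Put $D=\|\beta-\beta^*\|_2$ and

$$u=(\beta^*-\beta)_S-\kappa D\,\beta_S^*/\|\beta^*\|_2 .$$

Then $u\le\beta_S^*$ and $\|u\|_2\le(1+\kappa)D$. Moreover,

$$\langle\beta_S^*,u\rangle=D^2+\langle\beta,\beta^*-\beta\rangle-\kappa D\|\beta^*\|_2\le D^2 .$$

The definition of $\bar s$ gives $\mathbf 1^\top u\le(1+\kappa)\sqrt{\bar s}\,D$. Since $1/\|\beta^*\|_2\le\sqrt{\bar s}$,

$$\|\beta_{S^c}\|_1=\mathbf 1^\top u+\kappa D/\|\beta^*\|_2\le(1+2\kappa)\sqrt{\bar s}\,D .$$

We have $s\le2\bar s=o(n)$. By Lemma 1, the directions $(\beta-\beta^*)/D$ of all such $\beta$ have width at most

$$\big\{(1+2\kappa)\sqrt{2/(2+\xi)}+o(1)\big\}\sqrt n .$$

For $\kappa$ small in terms of $\xi$, (G1) shows that w.h.p. all such $\beta$ satisfy the first inequality. ∎

## Appendix G: Proof of Proposition 5

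The supremum defining $\bar s$ is unchanged if $\beta_S^*$ is replaced by a positive multiple $(t_j)_{j\in S}$. Let $b\ge\max_jt_j$. For $\tau>0$, put $\mu=\min\{1,2\tau/b\}$ and

$$\Psi_\tau(t)=\max_{u\le t}\ \{(2\tau-\mu t)u-(1-\mu)u^2\},\qquad0\le t\le b .$$

A maximum of two numbers dominates their convex combinations. So every vector $u\le t$ satisfies

$$2\tau\mathbf 1^\top u-\max\{\|u\|_2^2,\langle t,u\rangle\}\le\sum_j\Psi_\tau(t_j).$$

Choosing $\tau=\mathbf 1^\top u/N$ shows that

$$\sum_j\Psi_\tau(t_j)\le N\tau^2\ \text{ for all }\tau>0\quad\Longrightarrow\quad\bar s\le N.\tag{15}$$

For $\tau\ge b/2$ we have $\Psi_\tau(t)=2\tau t-t^2$.

**(a)** Take $t_j=\beta_j^*/\|\beta^*\|_2^2$ and $N=1/\|\beta^*\|_2^2$, so that $\sum_jt_j=\sum_jt_j^2=N$. Then $a:=\min_jt_j\le1$, and the assumption allows $b=1+a$. Since $2a\le1+a$, entries within a factor two of each other satisfy the assumption.

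For $\tau\ge b/2$, the sum in (15) equals $N(2\tau-1)\le N\tau^2$.

Let $\tau<b/2$ and $t\in[a,b]$. Put $y=b-t\in[0,1]$ and $v=ty/a$. Since $\sum_jt_j(b-t_j)/a=N$, it suffices to show $\Psi_\tau(t)\le\tau^2v$. The function being maximized is

$$Q=\frac{2\tau}b\,u(y+u)-u^2 .$$

It is non-positive if $u\le0$ or $y=0$, so assume $0<u\le t$ and $y>0$.

If $(y+u)^2\le b^2v$, then $Q\le\tau^2(y+u)^2/b^2\le\tau^2v$. This covers $t\le1$, where $v\ge1$ and $y+u\le b$.

Otherwise $t>1\ge y$, and $b^2\ge4a$ gives $(y+u)^2>b^2v\ge4ty\ge4y^2$. Hence $u>y$ and $2u(y+u)>b^2v$. It follows that $Q-\tau^2v$ is increasing in $\tau$ on $[0,b/2]$. Its value at $b/2$ is $uy-b^2v/4\le0$.

**(b)** Let the $t_j$ be the uniform variables and $b=1$. For $\tau<1/2$,

$$\Psi_\tau(t)=\begin{cases}2\tau t-t^2,&t\le\tau/(1-\tau),\\[2pt] \tau^2(1-t)^2/(1-2\tau),&t>\tau/(1-\tau).\end{cases}$$

Integration gives $\int_0^1\Psi_\tau=\tau^2/\{3(1-\tau)\}\le\frac23\tau^2$. For $\tau\ge1/2$, the integral is $\tau-\frac13\le\frac34\tau^2$.

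Each function $\Psi_\tau/\tau^2$ is unimodal with values in $[0,1]$. By the Glivenko–Cantelli theorem, its empirical mean converges to its integral uniformly in $\tau$. Hence (15) gives $\bar s\le(3/4+o(1))s$. Conversely,

$$\bar s\ge\frac1{\|\beta^*\|_2^2}=\frac{(\sum_jt_j)^2}{\sum_jt_j^2}=\Big(\frac34+o(1)\Big)s.\qquad∎$$

## Appendix H: Proof of Theorem 3

We restrict $\mathcal X$ to matrices supported on the kernel of $B^*$. The restriction is a standard Gaussian map on $\mathbb H^{m-r}$. We denote its adjoint by $\mathcal X^\star$. W.h.p., $\|Y\|_2^2\le(4-\xi/2)m$.

**Uniform control of the spectrum.** For a unit vector $\nu\in\mathbb R^n$, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\mathcal X^\star(\nu)$. Let $\Lambda_j(\nu)$ be the mean of the $j$ largest. It equals the maximum of $\langle\nu,\mathcal X(P/j)\rangle$ over projections $P$ of rank $j$.

These matrices $P/j$ have norm $j^{-1/2}$. For $j=o(m)$, their width is $(2+o(1))\sqrt m$, by the semicircle law and the bound $2\sqrt m$ on the expected largest eigenvalue. By (G2) and (G3), w.h.p.

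$$\Lambda_j(\nu)=(2+o(1))\sqrt m\quad\text{uniformly in }\nu,\qquad j\in\{j_0,2k,4k\},\tag{16}$$

where $j_0=\lceil\sqrt n\rceil$. Here we used $n/j=o(m)$. In particular,

$$\mu_{2k}\ge2\Lambda_{4k}(\nu)-\Lambda_{2k}(\nu)\ge(2-o(1))\sqrt m .$$

**An exact fit.** Let $\Pi$ minimize $\|Y-\mathcal X(\Pi/k)\|_2$ over projections of rank $k$. Suppose the residual equals $\rho\nu$ with $\rho>0$ and $\|\nu\|_2=1$. Put $M=\mathcal X^\star(\nu)$.

Consider the curves $\Pi(t)=e^{tA}\Pi e^{-tA}$ with $A$ skew-Hermitian. The first-order condition shows that $M$ commutes with $\Pi$. Choose a common orthonormal eigenbasis $(v_i)$ with $Mv_i=\mu_iv_i$, and let $I$ index the range of $\Pi$. Call $(i,j)$ an *inversion* if $i\in I$, $j\notin I$ and $\mu_j>\mu_i$.

For real numbers $c_{ij}$ indexed by the inversions, take $A=\sum c_{ij}(v_jv_i^H-v_iv_j^H)$. Then

$$\frac{d^2}{dt^2}\Big|_{t=0}\ \frac12\|Y-\mathcal X(\Pi(t)/k)\|_2^2=\frac1{k^2}\|\mathcal X(\Pi'(0))\|_2^2-\frac{2\rho}k\sum c_{ij}^2(\mu_j-\mu_i).$$

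The vector $\mathcal X(\Pi'(0))\in\mathbb R^n$ is linear in $c$. With more than $n$ inversions, some $c\ne0$ would make it vanish, and the second derivative would be negative. So there are at most $n$ inversions.

Each $i\in I$ with $\mu_i<\mu_{2k}$ takes part in at least $k$ inversions. There are thus at most $n/k\le j_0$ such indices. Since $j_0=o(k)$, (16) gives

$$\langle M,\Pi/k\rangle\ge\Big(1-\frac{j_0}k\Big)\mu_{2k}-\frac{j_0}k\Lambda_{j_0}(-\nu)\ge(2-o(1))\sqrt m .$$

On the other hand, $\langle M,\Pi/k\rangle=\langle\nu,Y\rangle-\rho<\sqrt{(4-\xi/2)m}$. This contradiction shows that $\mathcal X(\Pi/k)=Y$.

**Stationarity.** Average a supergradient of $\Omega$ at $B=\Pi/k$ over the $m\times m$ unitaries that commute with $\Pi$. The result is a supergradient of the form $aI+b(I-\Pi)$.

Let $B'\ne B$ be a unitary conjugate of $B$. Then

$$0=\Omega(B')-\Omega(B)\le b\operatorname{tr}\{(I-\Pi)B'\},$$

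and the trace is positive, so $b\ge0$. Hence $B$ minimizes the linearized regularizer over all of $\boldsymbol\Delta^m$. It also has zero loss, so it is stationary for both problems. ∎

## Appendix I: Proof of Theorem 4

Let $P$ be the projection onto the range of $B^*$, and write matrices in blocks with respect to $P$ and $I-P$. For $B\in\boldsymbol\Delta^m$ with $B\ne B^*$, put

$$\Phi=B-B^*,\qquad a=\operatorname{tr}B_{22},\qquad x=\sqrt r\,\|\Phi\|_2 .$$

Since $\|B^*-P/r\|_2^2=\|B^*\|_2^2-1/r=o(1/r)$, we have $-r\langle B^*,\Phi\rangle\ge a-o(1)x$, uniformly in $B$. Consider the inequality

$$a\le bx^2+2\kappa x.\tag{17}$$

For fixed small $\kappa$ and large $m$, it holds with $b=1$ whenever $B$ violates the second inequality of Condition 2. It holds with $b=1/2$ whenever $\|B\|_2\ge\|B^*\|_2$.

We split the directions $\Phi/\|\Phi\|_2$ satisfying (17) into two sets, and show that each has width at most

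$$\big(2\sqrt b+6\sqrt\kappa+o(1)\big)\sqrt{rm}.\tag{18}$$

Both parts of the theorem then follow from (G1), with $\kappa$ small in terms of $\xi$. Let $G$ be standard Gaussian in $\mathbb H^m$.

**Directions with $x\le\sqrt{2\kappa}$.** Here $a\le2\sqrt{2\kappa}\,x$. Since $\Phi_{22}=B_{22}\succeq0$,

$$\langle G,\Phi\rangle\le\|G-(I-P)G(I-P)\|_2\,\|\Phi\|_2+\|G\|_{\rm op}\,a .$$

The two norms involving $G$ have expectations at most $\sqrt{2rm}$ and $(2+o(1))\sqrt m$. As $\sqrt2\le2\sqrt b$, this gives (18).

**Directions with $x>\sqrt{2\kappa}$.** Here $a\le(b+\sqrt{2\kappa})x^2$. For unit vectors $u\in\mathbb C^r$, $v\in\mathbb C^{m-r}$ and $\vartheta\in[0,\pi/2]$, define

$$H(\vartheta,u,v)=2\cos\vartheta\,\operatorname{Re}(v^HG_{21}u)+\sin\vartheta\;v^HG_{22}v,\qquad Z=\sup H\ge0 .$$

We claim that every $B\in\boldsymbol\Delta^m$ satisfies

$$\langle G-PGP,B\rangle\le Z\sqrt a.\tag{19}$$

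For the pure state given by the vector $(u\cos\vartheta,v\sin\vartheta)$, the left side equals $H\sin\vartheta$ and $a=\sin^2\vartheta$. The general case follows by taking convex combinations, since the square root is concave.

Changing one argument at a time, and using $\|vv^H-v'v'^H\|_2^2\le2\|v-v'\|_2^2$, we find

$$\{\mathbf E(H-H')^2\}^{1/2}\le\sqrt2\,\big(\|v-v'\|_2+\|u-u'\|_2+|\vartheta-\vartheta'|\big).$$

For every $\omega>0$, the square of the right side is at most

$$2(1+\omega)\|v-v'\|_2^2+4(1+1/\omega)\big(\|u-u'\|_2^2+|\vartheta-\vartheta'|^2\big).$$

These are the squared increments of a Gaussian process that is linear in $(\vartheta,u,v)$. The Sudakov–Fernique inequality, with $\omega=\sqrt{r/m}$, gives

$$\mathbf EZ\le2\sqrt{(1+\omega)m}+O\big(\sqrt{r/\omega}\big)=(2+o(1))\sqrt m .$$

Since $B^*=PB^*P$, (19) yields

$$\frac{\langle G,\Phi\rangle}{\|\Phi\|_2}\le\|G_{11}\|_2+Z\sqrt{r\big(b+\sqrt{2\kappa}\big)} .$$

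Finally, $\mathbf E\|G_{11}\|_2\le r=o(\sqrt{rm})$, and (18) follows. ∎
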